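# Lipschitz Stability of Smoothly Perturbed Semi-Infinite Programs via Minimal Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider semi-infinite programs in $\mathbb R^n$ with $C^\infty$ data, indexed by a compact manifold with corners. The objective is perturbed linearly and the constraints affinely, with coefficients measured in $C^k$, $k\ge2$. Under the Mangasarian–Fromovitz constraint qualification, we prove that a local minimizer is strongly Lipschitz stable if and only if a strong second-order condition holds and certain linearized subproblems with at most $n$ constraints are uniformly solvable. Neither convexity nor the reduction ansatz is assumed, and the criterion depends only on derivatives of order at most $2n$ at the nominal solution and its active indices. When the index set is a finite union of intervals, we make the criterion explicit. We then show that, at a stable minimizer, the Lipschitz modulus under canonical perturbations is the supremum of the moduli of explicit quadratic subproblems with at most $n$ Hermite constraints.

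**Key words:** *semi-infinite programming, strong Lipschitz stability, Lipschitz modulus, reduction ansatz, Hermite interpolation*

**Mathematics Subject Classification:** *90C34, 90C31, 49J53, 41A05*

## 1 Introduction

Our aim is to decide, by means of subproblems with at most $n$ constraints, when the solution of a semi-infinite program is a Lipschitz function of smooth perturbations of the data. For convex programs with finitely many constraints, Cánovas, Hantoute, López and Parra [6] proved that the Lipschitz modulus of the optimal set mapping is the largest of the moduli of certain subproblems with $n$ constraints, and they asked for a semi-infinite counterpart. They assume the *extended Nürnberger condition* (ENC) of [8]: Slater's condition holds and no multiplier is supported on fewer than $n$ indices. This is also the setting of the semi-infinite estimates in [5] and [7], while [4] removes ENC for finite convex quadratic programs.

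For linear semi-infinite programs perturbed in the supremum norm, ENC is necessary for Lipschitz stability [8, Thm. 16]. Yet it fails when a nonzero linear function is minimized over a disc described by its tangent half-planes, although this problem behaves well under perturbations that are smooth in the index.

For smooth perturbations the classical tool is the *reduction ansatz*: if all active indices are nondegenerate, the problem is locally a finite smooth program (see [11], [12] and [2, Sect. 5.4]). Beyond that case, Shapiro [16] gave sufficient conditions for a Lipschitz bound on the distance to the nominal solution. Rückmann [15] characterized, by first and second derivatives, the local existence and uniqueness of perturbed stationary points, including cases where the reduction fails. We know of no characterization of a Lipschitz bound between the solutions of *two* perturbed problems. The difficulty is that a degenerate active index can split into several, whose gradients are almost dependent. Example 4.5 shows that second-order data cannot decide the question.

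We study the problem

$$P(\pi):\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g(x,t)+\langle a(t),x\rangle\le b(t),\quad t\in T. \tag{1.1}$$

Here $T$ is a compact manifold with corners, and $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times T\to\mathbb R$ are smooth, which always means $C^\infty$. We fix an integer $k\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The parameter is

$$\pi=(c,a,b)\in\mathbb R^n\times C^k(T,\mathbb R^n)\times C^k(T),\qquad \|\pi\|:=\max\{\|c\|,\|a\|_k,\|b\|_k\}.$$

Parameters with $a=0$ are called *canonical*. The nominal parameter is $\bar\pi=(\bar c,0,\bar b)$, with $\bar b$ smooth, and $\bar x$ is a Karush–Kuhn–Tucker (KKT) point of $P(\bar\pi)$.

We call $\bar x$ *strongly Lipschitz stable* if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar\pi$ such that each $P(\pi)$, $\pi\in V$, has exactly one KKT point $x(\pi)$ in $U$, this point is a local minimizer, and $x(\cdot)$ is Lipschitz on $V$. If this is required only for canonical parameters, we call $\bar x$ *canonically stable*. For convex problems with a Slater point, the latter is the property studied in [6], with $\|\cdot\|_k$ in place of $\|\cdot\|_\infty$. The associated modulus is

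$$\operatorname{lip}x(\bar c,\bar b):=\limsup_{\substack{\pi,\pi'\to\bar\pi,\ \pi\ne\pi'\\ \pi,\pi'\text{ canonical}}}\frac{\|x(\pi)-x(\pi')\|}{\|\pi-\pi'\|}. \tag{1.2}$$

The paper is organized as follows. In §2 we state our standing constraint qualification and introduce two conditions. In §3 we prove the main result, Theorem 3.3, which says that together they characterize strong Lipschitz stability. In §4 we make them explicit for unions of intervals and for certain degenerate indices in higher dimension, and we compute (1.2) for unions of intervals (Theorem 4.4). §5 contains some conclusions. The question of [6] in its original form, for the supremum norm and nonsmooth data, is not treated here.

## 2 Preliminaries

The set $T\subset\mathbb R^p$ is compact, and each $t\in T$ has a smooth chart which sends $t$ to $0$ and $T$, locally, onto $\mathbb R^i\times\mathbb R^j_+\times\{0\}$, where $i,j$ depend on $t$. Finite sets, boxes, balls and spheres are examples. We call $t$ *interior* if $j=0$, and we call the vectors of $\mathbb R^i\times\{0\}$ *tangential* at $t$. The norm of the Banach space $C^k(T)$ is the largest supremum of the derivatives of order at most $k$ in a finite atlas. It satisfies $\|\varphi\psi\|_k\le C\|\varphi\|_k\|\psi\|_k$.

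For a signed measure $\xi$ on $T$ we write $\xi(\varphi):=\int\varphi\,d\xi$. Further, $\xi\{t\}$ is the mass at $t$, $\varphi\xi$ is the measure with density $\varphi$, and
$$\|\xi\|_{-k}:=\sup\{\xi(\varphi):\|\varphi\|_k\le1\}.$$

The *slack* of $x$ in $P(\pi)$ is $s:=b-\langle a,x\rangle-g(x,\cdot)$, and $Z(s)$ denotes its zero set. The point $x$ is a KKT point if $s\ge0$ and there is a *multiplier*, that is, a nonnegative measure $\mu$ supported on at most $n$ points of $Z(s)$ with
$$\nabla f(x)+c+\mu(\nabla_xg(x,\cdot)+a)=0.$$
By Carathéodory's theorem, the bound $n$ is no restriction. Let $\bar s$ and $\Lambda$ be the slack and the set of multipliers at $(\bar\pi,\bar x)$, and put
$$A(t):=\nabla_xg(\bar x,t),\qquad H_\mu:=\nabla^2f(\bar x)+\mu(\nabla^2_{xx}g(\bar x,\cdot)).$$

Throughout the paper we assume the Mangasarian–Fromovitz constraint qualification:

**(MFCQ)** There is $z\in\mathbb R^n$ with $\langle A(t),z\rangle<0$ for all $t\in Z(\bar s)$.

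Then, near $(\bar\pi,\bar x)$, local minimizers are KKT points and multipliers have bounded mass [2, Sect. 5.4]. Along a convergent sequence of such KKT points we may therefore assume that the atoms and masses of the multipliers converge. The limit is again a multiplier.

For $s\ge0$ and $t\in Z(s)$ we use the familiar curvature term

$$\sigma^s_t(\varphi):=\sup\{2D\varphi(t)v-D^2s(t)(v,v):v\text{ tangential at }t\}\in[0,+\infty],$$

with $\sigma_t:=\sigma_t^{\bar s}$ and $0\cdot\infty:=0$. The zero $t$ is *nondegenerate* if $D^2s(t)$ is positive definite on tangential vectors and $s$ has positive derivative along each of the $j$ half-axes.

With a finite set $D\subset T$ we associate the linearized subproblem

$$\langle A(t),u\rangle=h(t),\qquad t\in D. \tag{2.1}$$

Let $\kappa(D)\in[0,+\infty]$ be the least constant such that, for each $h\in C^k(T)$, (2.1) has a solution with $\|u\|\le\kappa(D)\|h\|_k$. It plays the role of $\|A_D^{-1}\|$ in [6]. By duality,

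$$\kappa(D)=\sup\{\|\xi\|_{-k}:\operatorname{supp}\xi\subset D,\ \|\xi(A)\|_*\le1\}. \tag{2.2}$$

**Definition 2.1.** A sequence of sets $D_r\subset T$ with $|D_r|\le n$ is *admissible* if

- there are $s_r\ge0$ with $s_r\to\bar s$ in $C^k(T)$ and $D_r\subset Z(s_r)$, and
- there is $\lambda\in\Lambda$ with $\operatorname{dist}(t,D_r)\to0$ for all $t\in\operatorname{supp}\lambda$.

The *uniform interpolation condition* and the *second-order condition* are as follows.

**(UIC)** $\limsup_r\kappa(D_r)<\infty$ for every admissible sequence.

**(SOC)** For all $\lambda\in\Lambda$ and all $u\ne0$ with $\langle A,u\rangle=0$ on $\operatorname{supp}\lambda$,
$$\langle H_\lambda u,u\rangle+\sum_t\lambda\{t\}\,\sigma_t(\langle A,u\rangle)>0.$$

**Lemma 2.2.** *Let $s_r,s_r'\ge0$ converge to $\bar s$ in $C^2$, let $0<\alpha_r\to0$, and let $(s'_r-s_r)/\alpha_r\to e$ in $C^1$. If $\tau_r\in Z(s_r)$ and $\tau_r\to t$, then $\liminf_r s_r'(\tau_r)/\alpha_r^2\ge\frac12\sigma_t(e)$.*

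*Proof.* Let $v$ be tangential at $t$. Both $v$ and $-v$ are feasible directions at $\tau_r$, so $Ds_r(\tau_r)v=0$. Hence, in the chart,
$$0\le s_r'(\tau_r-\alpha_rv)=s'_r(\tau_r)-\alpha_r^2De(t)v+\tfrac12\alpha_r^2D^2\bar s(t)(v,v)+o(\alpha_r^2).\qquad\square$$

The next lemma turns almost active indices into active ones.

**Lemma 2.3.** *Let $0\le s\in C^k(T)$, let $w$ be a finite nonnegative measure with $w(s)\le C$, and let $\varepsilon>0$. Then there are $0\le\tilde s\in C^k(T)$ and a finite nonnegative measure $\tilde w$ supported in $Z(\tilde s)$ with $\|\tilde s-s\|_k\le\varepsilon$ and $\|\tilde w-w\|_{-k}\le C/\varepsilon$.*

*Proof.* The functional $-w$ is a $C$-subgradient at $s$ of the indicator function of the nonnegative cone of $C^k(T)$. By the Brøndsted–Rockafellar lemma [3], it lies within $C/\varepsilon$ of an exact subgradient $-\tilde w$ at some point $\tilde s$ within $\varepsilon$ of $s$. Thus $\tilde w$ is a positive functional, hence a measure, and $\tilde w(\tilde s)=0$. $\square$

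Given $s\ge0$, a nonnegative measure $\mu$ on at most $n$ points of $Z(s)$, and a function $a$, put

$$\pi(s,\mu,a):=\big(-\nabla f(\bar x)-\mu(A+a),\ a,\ g(\bar x,\cdot)+\langle a,\bar x\rangle+s\big).$$

For this parameter, $\bar x$ is a KKT point with slack $s$ and multiplier $\mu$. The parameter tends to $\bar\pi$ when $s\to\bar s$, $a\to0$ and $\mu\to\lambda\in\Lambda$.

**Lemma 2.4.** *Let $\bar x$ be strongly Lipschitz stable or canonically stable, with $V$ open in the corresponding parameter space and with Lipschitz constant $L$. Suppose that $\pi:=\pi(s,\mu,a)\in V$, that $Z(s)=\operatorname{supp}\mu=D$, and that the vectors $(A+a)(t)$, $t\in D$, are linearly independent.*

(i) *For each $h\in C^k(T)$ there is $u$ with $\|u\|\le L\|h\|_k$ and $\langle A+a,u\rangle=h$ on $D$.*

(ii) *Suppose also that $a=0$ and that $s$ is smooth with nondegenerate zeros. Then, for $\gamma\in\mathbb R^n$ and smooth $h$, the function*
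$$\langle\gamma,u\rangle+\tfrac12\langle H_\mu u,u\rangle+\tfrac12\sum_{t\in D}\mu\{t\}\,\sigma_t^s(h-\langle A,u\rangle) \tag{2.3}$$
*is strictly convex on the solution set of (2.1), and its minimizer there has norm at most $L\max\{\|\gamma\|,\|h\|_k\}$.*

*Proof.* (i) Let $x_\varepsilon:=x(\pi+\varepsilon(0,0,h))$, with slack $s_\varepsilon$. Along some sequence $\varepsilon\downarrow0$ we have $(x_\varepsilon-\bar x)/\varepsilon\to u$, with $\|u\|\le L\|h\|_k$. Then $(s_\varepsilon-s)/\varepsilon\to e:=h-\langle A+a,u\rangle$ uniformly, and $e\ge0$ on $D$. By linear independence, the multipliers at $x_\varepsilon$ converge to $\mu$. Thus each $t\in D$ is a limit of zeros of $s_\varepsilon$, where $s_\varepsilon-s\le0$. Hence $e(t)=0$.

(ii) This is the classical reduction [11]. For $(x,\varepsilon)$ near $(\bar x,0)$, the constraints with right-hand side $b+\varepsilon h$ amount to $G_t(x,\varepsilon)\le0$, $t\in D$, where $G_t$ is the maximum of $g(x,\cdot)-b-\varepsilon h$ near $t$. The function $G_t$ is smooth, and its second-order Taylor polynomial at $(\bar x,0)$ is
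$$\langle A(t),v\rangle-\varepsilon h(t)+\tfrac12\langle\nabla^2_{xx}g(\bar x,t)v,v\rangle+\tfrac12\sigma^s_t(\varepsilon h-\langle A,v\rangle),\qquad v=x-\bar x.$$
The reduced program has independent active gradients and positive multipliers. Since $\bar x$ is a local minimizer, the quadratic part of (2.3) is positive semidefinite on the null space of (2.1).

The point $x(\pi+\varepsilon(\gamma,0,h))$ keeps all reduced constraints active. This point and its multipliers differ from $\bar x$ and $\mu$ by $O(\varepsilon)$. Any cluster point of its difference quotients therefore solves the linearized KKT equations, which are the stationarity conditions of (2.3) under (2.1). These are thus solvable for all $\gamma$, so the semidefinite form is definite, and the bound follows. $\square$

## 3 Lipschitz Stability via Minimal Subproblems

We compare two solutions directly. A *secant sequence* consists of parameters $\pi_r,\pi_r'\to\bar\pi$ and KKT points $x_r,x_r'\to\bar x$, with slacks $s_r,s_r'$ and multipliers $\mu_r,\mu'_r$, such that
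$$\alpha_r:=\|x'_r-x_r\|+\|\pi'_r-\pi_r\|>0.$$
Put
$$u_r:=\frac{x_r'-x_r}{\alpha_r},\quad\gamma_r:=\frac{c_r'-c_r+\mu_r'(a_r'-a_r)}{\alpha_r},\quad h_r:=\frac{b_r'-b_r-\langle a_r'-a_r,x_r'\rangle}{\alpha_r}.$$
After passing to a subsequence, we always assume that $\mu_r\to\lambda$, $\mu_r'\to\lambda'$, $u_r\to u$, $\gamma_r\to\gamma$, and $h_r\to h$ in $C^{k-1}$. We write $e:=h-\langle A,u\rangle$.

The first lemma shows that $u_r$ almost satisfies the normal equations of a weighted least squares problem.

**Lemma 3.1.** *For every secant sequence there are $A_r\to A$ in $C^k$, functions $\psi_r\in C^k(T)$, and nonnegative measures $w_r$ on $\operatorname{supp}\mu_r\cup\operatorname{supp}\mu_r'$ such that:*

(i) *$\psi_r-h_r+\langle A,u\rangle\to0$ in $C^k$;*

(ii) *$w_r(\psi_rA_r)\to\gamma+\frac12(H_\lambda+H_{\lambda'})u$;*

(iii) *$s_rw_r\le\mu_r'$ and $s_r'w_r\le\mu_r$;*

(iv) *$\liminf_r\int_W\psi_r^2\,dw_r\ge\frac12(\lambda\{t\}+\lambda'\{t\})\,\sigma_t(e)$ for each $t\in Z(\bar s)$ and each neighborhood $W$ of $t$;*

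(v) *if $h=0$ or $\lambda=\lambda'$, then $e=0$ on $\operatorname{supp}\lambda\cup\operatorname{supp}\lambda'$.*

*Proof.* Let
$$A_r:=a_r+\int_0^1\nabla_xg(x_r+\theta(x_r'-x_r),\cdot)\,d\theta,\qquad\rho_r:=\frac{\mu_r-\mu_r'}{\alpha_r},$$
and $e_r:=(s_r'-s_r)/\alpha_r=h_r-\langle A_r,u_r\rangle$. The functions $\nabla_xg(x'_r,\cdot)+a_r$ and $\nabla_xg(x_r,\cdot)+a_r$ equal $A_r\pm\frac12\alpha_r\nabla^2_{xx}g(\bar x,\cdot)u+o(\alpha_r)$. Subtracting the two KKT equations therefore gives
$$\rho_r(A_r)\to\gamma+\tfrac12(H_\lambda+H_{\lambda'})u.$$
By complementarity,
$$\rho_r\{\tau\}e_r(\tau)=\alpha_r^{-2}\big(\mu_r\{\tau\}s_r'(\tau)+\mu_r'\{\tau\}s_r(\tau)\big)\ge0. \tag{3.1}$$

Perturb $e_r$ so that it takes the strict sign of $\rho_r\{\tau\}$ at those atoms of $\rho_r$ where it vanishes, without changing it at the other atoms. Call the result $\psi_r$. We take the perturbation so small that $\|\psi_r-e_r\|_k\to0$ and $|\rho_r|(|\psi_r-e_r|)\to0$. Then $\rho_r=\psi_rw_r$ for a nonnegative measure $w_r$ with the same support as $\rho_r$, and (i) and (ii) hold.

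At an atom $\tau$ with $s_r(\tau)>0$ we have $\mu_r\{\tau\}=0$ and $s'_r(\tau)=0$, so $w_r\{\tau\}=\mu_r'\{\tau\}/s_r(\tau)$. This and the symmetric statement give (iii). Item (iv) follows from (3.1) and Lemma 2.2, used also with $s_r$ and $s'_r$ interchanged. Finally,
$$(\mu_r+\mu_r')(|e_r|)=(\mu_r-\mu_r')(h_r)-\alpha_r\langle\rho_r(A_r),u_r\rangle\to(\lambda-\lambda')(h),$$
which proves (v). $\square$

The second lemma reduces matters to at most $n$ constraints.

**Lemma 3.2.** *Assume* (UIC). *Let $\lambda\in\Lambda$ and $u\neq0$ satisfy $\langle A,u\rangle=0$ on $\operatorname{supp}\lambda$. Let $\psi_r\to\langle A,u\rangle$ and $0\le s_r\to\bar s$ in $C^k$. Suppose that the signed measures $\xi_r$ are supported on a bounded number of points of $Z(s_r)$, and that*
$$\xi_r(A)\to0,\qquad|\xi_r|(|\psi_r|)\to0.$$
*Then $\|\xi_r\|_{-k}\to0$.*

*Proof.* Suppose not. After normalizing and taking a subsequence, $\|\xi_r\|_{-k}=1$ and $D_r:=\operatorname{supp}\xi_r$ consists of $N$ points, each convergent. Choose a counterexample with $N$ minimal. Then there is $\eta>0$ such that, for large $r$,
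$$\|\varphi\xi_r\|_{-k}\ge\eta\max_{D_r}|\varphi|\quad\text{for all }\varphi:D_r\to\mathbb R.$$
Indeed, otherwise there would be, along a subsequence, functions $\varphi_r:D_r\to[-1,1]$ attaining the value $1$ with $\|\varphi_r\xi_r\|_{-k}\to0$. Then $(1-\varphi_r)\xi_r$ would be a counterexample with fewer atoms.

Every signed measure $\xi$ on $D_r$ has the form $\varphi\xi_r$. Consequently, uniformly in such $\xi$,
$$|\xi(\psi_r)|\le o(1)\,\|\xi\|_{-k}. \tag{3.2}$$

Let $S'$ consist of the points of $\operatorname{supp}\lambda$ that are not limits of points of $D_r$. Take a smooth $\chi:T\to[0,1]$ equal to $1$ on $S'$ and to $0$ near those limits. For large $r$, the nonnegative functions $(1-\chi)s_r+\chi\bar s$ vanish on $D_r':=D_r\cup S'$, and they converge to $\bar s$. Moreover, (3.2) extends to measures $\xi$ on $D_r'$. To see this, write $\xi=(1-\chi)\xi+\chi\xi$ and use that $\psi_r\to0$ on the fixed finite set $S'$.

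If $|D_r'|\le n$, then $(D_r')$ is admissible. By (UIC) and (2.2), $1=\|\xi_r\|_{-k}\le C\|\xi_r(A)\|_*\to0$, which is absurd.

If $|D_r'|>n$, select $n$ of its points, including one that converges to each point of $\operatorname{supp}\lambda$. The selected sets form an admissible sequence. By (2.2), the map $\xi\mapsto\xi(A)$ from the measures on these sets to $\mathbb R^n$ is bijective, with uniformly bounded inverse. The measures with $\xi(A)=u$ are thus bounded in $\|\cdot\|_{-k}$ and satisfy $\xi(\psi_r)\to\langle u,u\rangle\ne0$. This contradicts (3.2). $\square$

We can now prove the main result.

**Theorem 3.3.** *Under* (MFCQ), *the KKT point $\bar x$ is strongly Lipschitz stable if and only if* (UIC) *and* (SOC) *hold.*

*Proof. Necessity.* Let $(D_r)$ be admissible, with associated $s_r$ and $\lambda$. By adding to $s_r$ a small multiple of $\prod_{\tau\in D_r}\|\cdot-\tau\|_2^2$, we may assume $Z(s_r)=D_r$. Choose $\mu_r\to\lambda$ with support $D_r$. Since $|D_r|\le n$, we can choose $a_r\to0$ so that $A+a_r$ has independent values on $D_r$. For large $r$, Lemma 2.4(i) gives, for every $\xi$ on $D_r$,
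$$\|\xi\|_{-k}\le L\|\xi(A+a_r)\|_*\le L\|\xi(A)\|_*+o(1)\|\xi\|_{-k}.$$
Hence (UIC) holds.

Now let $\lambda\in\Lambda$ and $D=\operatorname{supp}\lambda$. By (UIC) for the constant sequence $D$, the values of $A$ on $D$ are independent. Take a smooth $\zeta\ge0$ whose zeros are the points of $D$ and are nondegenerate. For small $\varepsilon>0$, Lemma 2.4(ii) applies to $s=\bar s+\varepsilon\zeta$ and $\mu=\lambda$. Since $\sigma^s_t\le\sigma_t$, we obtain (SOC).

*Sufficiency.* We first show that, for some $L$, any KKT points $x,x'$ near $\bar x$ for parameters $\pi,\pi'$ near $\bar\pi$ satisfy
$$\|x-x'\|\le L\|\pi-\pi'\|. \tag{3.3}$$
Otherwise there is a secant sequence with $\|u\|=1$, $\gamma=0$, and $h_r\to0$ in $C^k$. By Lemma 3.1, $\psi_r\to-\langle A,u\rangle$ in $C^k$, and this limit vanishes on the supports of $\lambda$ and $\lambda'$. Put $\rho_r:=\psi_rw_r$ and $\mathcal E_r:=w_r(\psi_r^2)$. We claim that
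$$\|\rho_r\|_{-k}=O(1+\mathcal E_r). \tag{3.4}$$

Suppose that $M_r:=\|\rho_r\|_{-k}$ satisfies $M_r/(1+\mathcal E_r)\to\infty$ along a subsequence. The numbers $w_r(s_r)$ are bounded by Lemma 3.1(iii). Lemma 2.3 with $\varepsilon=M_r^{-1/2}$ gives $0\le\tilde s_r\to\bar s$ and $\tilde w_r\ge0$ on $Z(\tilde s_r)$ with $\|\tilde w_r-w_r\|_{-k}=O(M_r^{1/2})$.

Put $\xi_r:=\psi_r\tilde w_r/M_r$. Multiplication by $\psi_r$ is uniformly bounded on $C^k(T)$, so $\|\xi_r-\rho_r/M_r\|_{-k}\to0$. Since $\rho_r(A_r)$ is bounded, it follows that
$$\|\xi_r\|_{-k}\to1,\qquad\xi_r(A)\to0,\qquad|\xi_r|(|\psi_r|)=\xi_r(\psi_r)\to0.$$
Choose $\varphi_r$ with $\|\varphi_r\|_k\le1$ and $\xi_r(\varphi_r)\ge\frac12$. By Carathéodory's theorem, we can replace $\tilde w_r$ by a nonnegative measure on at most $n+2$ points of $Z(\tilde s_r)$ without changing the integrals of $\psi_rA$, $\psi_r^2$ and $\psi_r\varphi_r$. The resulting measures $\xi_r$ have norm at least $\frac12$ and contradict Lemma 3.2, applied with $-u$. This proves (3.4).

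Since $\psi_r+\langle A_r,u\rangle\to0$ in $C^k$, (3.4) and Lemma 3.1(ii) give
$$\mathcal E_r=\rho_r(\psi_r+\langle A_r,u\rangle)-\langle\rho_r(A_r),u\rangle=o(1+\mathcal E_r)-\tfrac12\langle(H_\lambda+H_{\lambda'})u,u\rangle.$$
Thus $\mathcal E_r\to-\frac12\langle(H_\lambda+H_{\lambda'})u,u\rangle$. By Lemma 3.1(iv),
$$\langle(H_\lambda+H_{\lambda'})u,u\rangle+\sum_t(\lambda\{t\}+\lambda'\{t\})\,\sigma_t(\langle A,u\rangle)\le0.$$
This contradicts (SOC) for $\lambda$ or for $\lambda'$, and (3.3) follows.

It remains to produce local minimizers. Suppose that $x_r\to\bar x$, $x_r\ne\bar x$, are feasible for $P(\bar\pi)$, with slacks $s_r$ and objective values not exceeding that of $\bar x$. Let $\alpha_r=\|x_r-\bar x\|$ and assume $(x_r-\bar x)/\alpha_r\to u$. Expanding the Lagrangian for some $\lambda\in\Lambda$ gives
$$0\ge\tfrac12\alpha_r^2\langle H_\lambda u,u\rangle+\lambda(s_r)+o(\alpha_r^2).$$
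Hence $\langle A,u\rangle=0$ on $\operatorname{supp}\lambda$, and Lemma 2.2 for the pair $\bar s,s_r$ contradicts (SOC). So $\bar x$ is a strict local minimizer.

By (MFCQ), there are points with everywhere positive slack arbitrarily near $\bar x$. Therefore the minimizers of $P(\pi)$ over a small closed ball about $\bar x$ exist and tend to $\bar x$ as $\pi\to\bar\pi$. They are local minimizers, hence KKT points, and (3.3) completes the proof. $\square$

The perturbation $a$ was needed only to make gradients independent, and it can often be dispensed with.

**Corollary 3.4.** *Suppose that one of the following holds:*

(a) *the values of $A$ at any $n$ or fewer distinct indices are linearly independent;*

(b) *$Z(\bar s)$ has a neighborhood of interior points such that the values of $A$ on each of its nonempty open subsets span $\mathbb R^n$.*

*Then canonical stability is also equivalent to* (UIC) *and* (SOC).

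*Proof.* Only the necessity of (UIC) needs comment. In case (a), take $a_r=0$. In case (b), the points of $D_r$ can be moved one at a time, by arbitrarily small amounts, so that the values of $A$ become independent. Transport $s_r$ by a diffeomorphism close to the identity. For large $r$, Lemma 2.4(i) gives $\kappa\le L$ for the moved sets. Letting the displacements tend to zero in (2.1) gives $\kappa(D_r)\le L$. $\square$

Although (UIC) refers to nearby slacks, it is a point-based condition. By contrast, canonical stability of finite programs is not determined by derivatives of any fixed order [13].

**Corollary 3.5.** *Strong Lipschitz stability is determined by $\nabla f(\bar x)+\bar c$, $\nabla^2f(\bar x)$, the set $Z(\bar s)$, and the derivatives of $g-\bar b$ of order at most $2n$ at the points $(\bar x,t)$, $t\in Z(\bar s)$.*

*Proof.* These data determine $\Lambda$ and (SOC). Let $\hat s$ and $\hat A$ belong to a second problem with the same data, and let $(D_r)$ be admissible for the first, with associated $s_r$. We may assume that the points of $D_r$ converge, and we work in the chart at each limit $t$.

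Let $Y_i$ be the monomials of degree $n$ in the chart. Shifting their $n$ linear factors gives polynomials $Y_i^r\to Y_i$ that vanish at the points of $D_r$ near $t$. By Taylor's formula,
$$\hat s-\bar s=\sum\Phi_{ij}Y_iY_j,\qquad\hat A-A=\sum\Psi_iY_i$$
near $t$, with smooth coefficients, $\Phi$ symmetric and $\Phi(t)=0$.

Fix a cutoff $\chi$ equal to $1$ near $t$. Let $\chi_\varepsilon$ be another one, supported where $\chi=1$ and $\Phi+\varepsilon I$ is positive semidefinite. Replace $\hat s$ near each $t$ by
$$(1-\chi_\varepsilon)\hat s+\chi_\varepsilon\Big(s_r+\sum\Phi_{ij}Y^r_iY^r_j\Big)+\varepsilon\chi\sum(Y_i^r)^2.$$
The resulting function is nonnegative, vanishes on $D_r$ for large $r$, and tends to a function within $O(\varepsilon)$ of $\hat s$ in $C^k$. By a diagonal argument, $(D_r)$ is admissible for the second problem.

On $D_r$, the function $\hat A-A$ agrees near each $t$ with $\chi\sum\Psi_i(Y_i-Y_i^r)$, which tends to $0$ in $C^k$. By (2.2), $\kappa(D_r)$ is eventually bounded for one problem exactly when it is for the other. The roles of the two problems are symmetric. $\square$

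## 4 Lipschitz Modulus via Hermite Subproblems

In this section, except in Corollary 4.2, $T\subset\mathbb R$ is a finite union of disjoint nondegenerate compact intervals, and $\|h\|_k=\max_{l\le k}\|h^{(l)}\|_\infty$. We write $\varphi^{[l]}:=\varphi^{(l)}/l!$. For $t\in Z(\bar s)$, let $\nu(t)\le\infty$ be the order of the zero, and put
$$m(t):=\begin{cases}\lceil\nu(t)/2\rceil&\text{if }\nu(t)\le k,\\ \infty&\text{otherwise.}\end{cases}$$
Let $\mathcal D$ be the family of functions $d:Z(\bar s)\to\{0,1,2,\dots\}$ such that
$$d\le m,\qquad|d|:=\sum_td(t)\le n,\qquad\operatorname{supp}d\supset\operatorname{supp}\lambda\ \text{ for some }\lambda\in\Lambda.$$
These are sets of KKT indices in which an index may be repeated. Repetitions give rise to derivatives, as happens for clustering spikes in [9].

**Theorem 4.1.** (UIC) *holds if and only if, for every $d\in\mathcal D$, we have $d\le k+1$ and the vectors $A^{[l]}(t)$, $0\le l<d(t)$, $t\in\operatorname{supp}d$, are linearly independent.*

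*Proof.* Say that $(D_r)$ has *type* $d$ if it consists of $d(t)$ points converging to $t$, for each $t$. If $\nu(t)\le k$, Rolle's theorem shows that a slack close to $\bar s$ has at most $\nu(t)$ zeros near $t$, counted with multiplicity. Interior zeros are at least double. Thus every admissible sequence has a subsequence of some type $d\in\mathcal D$.

Conversely, let $d\in\mathcal D$. Near each $t\in\operatorname{supp}d$ with $\nu(t)>k$, a cutoff makes $\bar s$ vanish identically, at an arbitrarily small cost in $C^k$. We call this *flattening*. Afterwards $\bar s(\tau)$ is divisible by $(\tau-t)^{2d(t)}$ at each interior $t\in\operatorname{supp}d$, and by $|\tau-t|(\tau-t)^{2d(t)-2}$ at each endpoint in $\operatorname{supp}d$. The quotient is smooth and nonnegative on each component of $T$. Moving the double roots apart yields an admissible sequence of type $d$.

For a sequence of type $d$, the Newton divided differences of the clusters form a basis of the measures on $D_r$. On a smooth $\varphi$ they converge to $\varphi^{[l]}(t)$, $l<d(t)$. If $d\le k+1$, they are bounded in $\|\cdot\|_{-k}$, and then the independence condition bounds (2.2).

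In the other direction, suppose that $\kappa(D_r)\le C$ for large $r$. Passing to the limit in (2.1), we find for each smooth $h$ a vector $u$ with
$$\langle A^{[l]}(t),u\rangle=h^{[l]}(t)\quad(l<d(t)),\qquad\|u\|\le C\|h\|_k. \tag{4.1}$$
Solvability gives independence. The bound forces $d\le k+1$, because $\|h\|_k$ does not control $h^{(k+1)}(t)$. $\square$

The same argument covers zeros of corank one and order at most $k$ in any dimension.

**Corollary 4.2.** *Let $T$ be as in §2. Suppose that each $t\in Z(\bar s)$ is either nondegenerate, in which case we put $m(t)=1$, or an interior point near which $\bar s=y^{2m(t)}+\|z\|_2^2$ in suitable coordinates $(y,z)$, with $y\in\mathbb R$ and $4\le2m(t)\le k$. Define $\mathcal D$ as above. Then* (UIC) *holds if and only if, for every $d\in\mathcal D$, the vectors $\partial_y^lA(t)$, $0\le l<d(t)$, are linearly independent.*

*Proof.* Let $0\le s_r\to\bar s$. Near a nondegenerate zero, $s_r$ has at most one zero. Near a zero of the second kind, the zeros of $s_r$ lie on the curve $z=\zeta_r(y)$ defined by $\partial_zs_r=0$, and $\zeta_r\to0$ in $C^{k-1}$. The derivative of $s_r(y,\zeta_r(y))$ is $\partial_ys_r(y,\zeta_r(y))$, which tends to $2my^{2m-1}$ in $C^{k-1}$. So there are at most $m=m(t)$ zeros. Any number $d\le m$ of prescribed zeros is obtained by gluing in $y^{2m-2d}\prod_{i\le d}(y-y_i)^2+\|z\|_2^2$. Now argue as above, with divided differences along the curves. $\square$

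We return to unions of intervals and assume that $\bar x$ is strongly Lipschitz stable. By Theorem 4.1, the support of each $d\in\mathcal D$ carries a unique multiplier $\lambda_d$. Let $\mathcal H$ be the family of pairs $(d,E)$ such that $d\in\mathcal D$,
$$E\subset\{t\in\operatorname{supp}\lambda_d:\ 2d(t)=\nu(t)\le k\},$$
and, unless $|d|=n$, the set $E$ contains every interior $t\in\operatorname{supp}\lambda_d$ with $d(t)=1$. Writing $e=h-\langle A,u\rangle$, we define the *Hermite subproblem*

$$P_{d,E}(\gamma,h):\quad\begin{array}{l}\operatorname{Inf}\ \langle\gamma,u\rangle+\frac12\langle H_{\lambda_d}u,u\rangle+\frac12\sum_{t\in E}\bar\omega(t)\,\big(e^{[d(t)]}(t)\big)^2\\[2pt] \text{s.t. }\ e^{[l]}(t)=0,\quad0\le l<d(t),\ t\in\operatorname{supp}d,\end{array}$$

where
$$\bar\omega(t):=\frac{\lambda_d\{t\}}{2\,\bar s^{[\nu(t)]}(t)}.$$
At an interior point with $\nu(t)=2$ we have $\lambda_d\{t\}\sigma_t(\varphi)=\bar\omega(t)\varphi'(t)^2$. Also, $\sigma_t(\varphi)=0$ if $t$ is an endpoint or $\varphi'(t)=0$. Hence (SOC) makes the objective strictly convex on the feasible set. The solution $u_{d,E}(\gamma,h)$ is a bounded linear function of $(\gamma,h)$, and its Lipschitz modulus is its operator norm $\|u_{d,E}\|$.

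To find the limits of the weights in Lemma 3.1, we use classical properties of orthogonal polynomials and Gaussian quadrature [10, Ch. 1].

**Lemma 4.3.** *Let $w\ge0$ be finitely supported in a compact interval $J\subset T$ of length $|J|$. Let $N_l(w)$ be the minimum of $w(Q^2)$ over monic polynomials $Q$ of degree $l$.*

(i) *$N_{l+1}\le|J|^2N_l$.*

(ii) *There are linear functionals $\Delta_0,\dots,\Delta_k$ with $\Delta_l\varphi\in\varphi^{[l]}(J)$ such that, for $q\le k$ and $\varphi,\psi\in C^k(T)$,*
$$\Big|w(\varphi\psi)-\sum_{l\le q}N_l\,\Delta_l\varphi\,\Delta_l\psi\Big|\le N_q\operatorname{osc}_J\varphi^{[q]}\operatorname{osc}_J\psi^{[q]}.$$

(iii) *Let $0\le s\in C^k(T)$ and $m\ge1$. Then $N_m\min_Js^{[2m]}\le w(s)$ if $2m\le k$, and $N_m\min_J|s^{[2m-1]}|\le|J|\,w(s)$ if $2m-1\le k$.*

*Proof.* For (i), multiply a minimizer by $\tau-t$ with $t\in J$.

If $N_l>0$, the minimizer is the orthogonal polynomial $Q_l$, which has simple zeros $z_1,\dots,z_l\in J$. Put
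$$\Delta_l\varphi:=N_l^{-1}w(\varphi Q_l)=N_l^{-1}\int\varphi[z_1,\dots,z_l,\tau]\,Q_l(\tau)^2\,dw(\tau),$$
an average of divided differences. If $N_l=0$, evaluate $\varphi^{[l]}$ at a fixed point of $J$.

The difference in (ii) is the inner product of the residuals of $\varphi$ and $\psi$ after projection in $L^2(w)$ onto the polynomials of degree at most $q$. The residuals vanish if $N_q=0$. Otherwise, for $t\in J$, the function $\varphi$ differs from such a polynomial by $Q_q\,(\varphi[z_1,\dots,z_q,\cdot]-\varphi^{[q]}(t))$. The Cauchy–Schwarz inequality gives (ii).

In (iii) we may assume $N_m>0$. The $m$-point Gauss rule for $w$ has positive weights and remainder $N_ms^{[2m]}(\tau)$ for some $\tau\in J$. This gives the first inequality. For the second we may assume, after a reflection, that $s^{[2m-1]}>0$ on $J$. Let $t$ be the left endpoint of $J$ and $\tilde w:=(\cdot-t)w$. The $m$-point Gauss–Radau rule with node $t$ has positive weights and remainder $N_{m-1}(\tilde w)s^{[2m-1]}(\tau)$. Finally, $N_m(w)\le|J|N_{m-1}(\tilde w)$. $\square$

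**Theorem 4.4.** *If $T$ is a finite union of intervals and $\bar x$ is strongly Lipschitz stable, then*
$$\operatorname{lip}x(\bar c,\bar b)=\sup_{(d,E)\in\mathcal H}\|u_{d,E}\|. \tag{4.2}$$
*The family $\mathcal H$ is finite whenever $Z(\bar s)$ is finite.*

*Proof.* We begin with the inequality $\ge$. Fix $L>\operatorname{lip}x(\bar c,\bar b)$, $(d,E)\in\mathcal H$, and $(\gamma,h)$ of norm at most $1$. By density we may take $h$ smooth. Write $\lambda=\lambda_d$.

If $|d|=n$, take an admissible sequence of type $d$. Lemma 2.4(i), applied as in Theorem 3.3 but with $a_r=0$, gives $\kappa(D_r)\le L$. Then (4.1) gives $\|u_{d,E}(\gamma,h)\|\le L$.

Let $|d|<n$, and flatten $\bar s$ slightly, which does not change $P_{d,E}$. For $\varepsilon>0$, assign to each $t\in\operatorname{supp}d$ the following data.

| Case | $q(t)$ | Factor | Mass $\mu_\varepsilon\{t\}$ |
|---|---|---|---|
| 1. $t\in E$ | $d(t)$ | $(\tau-t)^{2q(t)}$ | $\lambda\{t\}+\sqrt\varepsilon$ |
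| 2. $t\notin E$, $d(t)\ge2$ | $d(t)-1$ | $(\tau-t)^{2q(t)}$ | $\lambda\{t\}+\sqrt\varepsilon$ |
| 3. $t\notin E$ interior, $d(t)=1$ | $1$ | $(\tau-t)^2$ | $\varepsilon^2$ |
| 4. $t\notin E$ endpoint, $d(t)=1$ | $1$ | $\lvert\tau-t\rvert$ | $\lambda\{t\}+\sqrt\varepsilon$ |

In case 3 we have $\lambda\{t\}=0$, so $\mu_\varepsilon\to\lambda$. On each component of $T$, let $R$ be the product of the factors belonging to it. Then $\bar s=Rv$ with $v\ge0$ smooth. Put $s_\varepsilon:=R(v+\varepsilon)$.

In cases 1–3, replace $(\tau-t)^{q}$ in $s_\varepsilon$ by $\Pi(\tau)=\prod_{i\le q}(\tau-\tau_i)$, with distinct interior nodes $\tau_i$ near $t$, and divide the mass equally among them. For small $\varepsilon$ and close nodes, Lemma 2.4(ii) applies to the resulting slack $s$. If $e$ vanishes at the nodes, then
$$\sigma^s_{\tau_i}(e)=\frac{e'(\tau_i)^2}{s''(\tau_i)}=\frac{e[\tau_1,\dots,\tau_q,\tau_i]^2}{2\,(s/\Pi^2)(\tau_i)}.$$

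Write the constraints (2.1) as divided differences and let the nodes coalesce. The limiting constraint vectors are independent, so the optimality conditions pass to the limit. We obtain $u_\varepsilon$ with $\|u_\varepsilon\|\le L$ such that $e=h-\langle A,u_\varepsilon\rangle$ satisfies $e^{[l]}(t)=0$ for $l<q(t)$, and
$$\gamma+H_{\mu_\varepsilon}u_\varepsilon-\sum_t\omega_\varepsilon(t)\,e^{[q(t)]}(t)A^{[q(t)]}(t)\in\operatorname{span}\{A^{[l]}(t):l<q(t)\}.$$
Here $\omega_\varepsilon(t)=\mu_\varepsilon\{t\}/(2s_\varepsilon^{[2q(t)]}(t))$ in cases 1–3, and $\omega_\varepsilon(t)=0$ in case 4.

As $\varepsilon\to0$, the weight tends to $\bar\omega(t)$ in case 1 and to $0$ in case 3. In case 2 it tends to $\infty$, since $\bar s$ vanishes at $t$ to order greater than $2q(t)$. By the independence of the vectors $A^{[l]}(t)$, $l<d(t)$, the products $\omega_\varepsilon(t)e^{[q(t)]}(t)$ remain bounded. So every cluster point of $u_\varepsilon$ solves $P_{d,E}(\gamma,h)$, and $\|u_{d,E}\|\le L$.

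We turn to the inequality $\le$. Let $K$ be the right-hand side of (4.2), and suppose that $K<K'<\operatorname{lip}x(\bar c,\bar b)$.

*Step 1: choice of a secant sequence.* As in [6], we use the fact that a mapping on an open convex set which is calm at every point with the same constant is Lipschitz with that constant ([14, Thm. 2.1], applied on segments). Thus there are canonical $\pi_r\to\bar\pi$, each of which is a limit of canonical parameters $\pi'$ with $\|x(\pi')-x(\pi_r)\|>K'\|\pi'-\pi_r\|$.

Take for $\mu_r$ a limit of multipliers at these $\pi'$. A diagonal choice gives a secant sequence with $\lambda=\lambda'$ and
$$\|u\|\ge K'\beta,\qquad\|u\|+\beta=1,\qquad\beta:=\lim_r\max\{\|\gamma_r\|,\|h_r\|_k\}.$$
We shall reach a contradiction by proving $\|u\|\le K\beta$. By Lemma 3.1(v), $e=0$ on $S:=\operatorname{supp}\lambda$. If $|S|=n$, then $u=\lim_ru_{d,\varnothing}(\gamma_r,h_r)$ with $d$ the indicator of $S$, and we are done. Assume $|S|<n$.

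*Step 2: the weights.* Let $F\supset S$ be the finite set of limits of the atoms of $\mu_r$ and $\mu_r'$. For $t\in F$, apply Lemma 4.3 to the part of $w_r$ near $t$, on intervals shrinking to $t$. Denote the resulting quantities by $N^r_{t,l}$ and $\Delta^r_{t,l}$. We claim that, if $\nu(t)\le k$,
$$\limsup_rN^r_{t,m(t)}\le\begin{cases}\lambda\{t\}/(2\bar s^{[\nu(t)]}(t))&\text{if }\nu(t)\text{ is even},\\0&\text{if }\nu(t)\text{ is odd}.\end{cases} \tag{4.3}$$
The odd case follows from Lemmas 3.1(iii) and 4.3(iii).

In the even case, split the local measure as $w^0+w^1$, with $w^0$ carried by $Z(s_r)$ and $w^1$ by $Z(s_r')$. For $M>1$, apply the same lemmas to $(Mw^0+w^1,s_r)$ and to $(w^0+Mw^1,s_r')$. We get monic $Q,\tilde Q$ of degree $m(t)$ with
$$(Mw^0+w^1)(Q^2)\le B_r,\qquad(w^0+Mw^1)(\tilde Q^2)\le B_r,$$
where $B_r\to\lambda\{t\}/\bar s^{[\nu(t)]}(t)$ does not depend on $M$. Testing with $(Q+\tilde Q)/2$ gives $N^r_{t,m(t)}\le\frac12B_r(1+M^{-1/2})^2$. Letting $M\to\infty$ proves (4.3).

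*Step 3: the limit system.* Call a pair $(t,l)$ *optional* unless $t\in S$ and $l=0$. Consider the $(n-|S|)$-th largest of the numbers $N^r_{t,l}$ over optional pairs, taken as $0$ if $F=\varnothing$. Along a subsequence, one of two cases occurs.

- Case A: this number is bounded. Put $\theta_r=1$ and $\iota=1$.
- Case B: it tends to $\infty$. Call it $\theta_r$ and put $\iota=0$.

We may assume that all ratios $N^r_{t,l}/\theta_r$ converge in $[0,\infty]$. Let $q(t)$ be the first $l$ for which the limit is finite, and let $\omega(t)$ be that limit. For $l>q(t)$ the limit is $0$, by Lemma 4.3(i). Put $d=\max\{q,1\}$ on $S$, $d=q$ on $F\setminus S$, and $d=0$ elsewhere.

Fewer than $n-|S|$ optional pairs have an infinite limit, so $|d|<n$. By (4.3), $d\le m$. Hence $d\in\mathcal D$ and $\lambda_d=\lambda$. Moreover $d\le k$. This is clear where $d(t)=m(t)$. Elsewhere $d(t)$ can be raised by one within $\mathcal D$, and Theorem 4.1 applies.

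For $l\le k$ we have $\Delta^r_{t,l}A_r\to A^{[l]}(t)$, and for $l<k$ we have $\Delta^r_{t,l}h_r\to h^{[l]}(t)$. We *define* $h^{[k]}(t)$ as the limit of $\Delta^r_{t,k}h_r$ along a subsequence, and $e^{[k]}(t)$ accordingly. Then $|h^{[k]}(t)|\le\beta/k!$. By changing $h_r^{(k)}$ on shrinking intervals and integrating, we obtain functions of norm at most $\beta+o(1)$ whose Taylor coefficients on $F$ converge to all these data. Hence every Hermite subproblem supported in $F$ has, for these data, a solution of norm at most $K\beta$. It suffices to show that $u$ is a convex combination of such solutions.

Expand $w_r(\psi_rA_r)/\theta_r$ near each $t$ by Lemma 4.3(ii), up to order $q(t)$. The remainders tend to $0$, because $A_r\to A$ in $C^k$ and $\psi_r$ is bounded in $C^k$. By Lemma 3.1(ii) and linear independence, the coefficients $\theta_r^{-1}N^r_{t,l}\Delta^r_{t,l}\psi_r$, $l<q(t)$, are bounded. Hence $e^{[l]}(t)=0$ for $l<q(t)$. If $t\in S$ and $q(t)=0$, then $e(t)=0$ and we reset $\omega(t)=0$. In the limit,

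$$\begin{gathered}e^{[l]}(t)=0\qquad(l<d(t)),\\ \iota(\gamma+H_\lambda u)-\sum_{t\in F}\omega(t)\,e^{[d(t)]}(t)A^{[d(t)]}(t)\in\operatorname{span}\{A^{[l]}(t):l<d(t)\}.\end{gathered} \tag{4.4}$$

These are the optimality conditions for minimizing
$$\iota\big(\langle\gamma,u\rangle+\tfrac12\langle H_\lambda u,u\rangle\big)+\tfrac12\sum_{t\in F}\omega(t)\big(e^{[d(t)]}(t)\big)^2 \tag{4.5}$$
under the constraints in the first line. Below we raise $d$ one unit at a time. We stop whenever $|d|$ reaches $n$, since the only feasible point is then the solution of $P_{d,\varnothing}$.

*Step 4: strict convexity.* In Case A, consider an interior $t\in S$ with $d(t)=1$. Since $q(t)<k$, Lemma 4.3(ii) and the boundedness of the coefficients in Step 3 show that $\int_W\psi_r^2\,dw_r\to\omega(t)e'(t)^2$ for a small neighborhood $W$ of $t$. By Lemma 3.1(iv),
$$\omega(t)e'(t)^2\ge\lambda\{t\}\sigma_t(e).$$
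If $\nu(t)=2$, this and (4.3) give $\omega(t)e'(t)=\bar\omega(t)e'(t)$. We then set $\omega(t)=\bar\omega(t)$ and keep this weight fixed from now on. If $\nu(t)>2$, the finiteness of $\sigma_t(e)$ forces $e'(t)=0$, and we set $d(t)=2$ and $\omega(t)=0$. These changes preserve (4.4). By (SOC), (4.5) is now strictly convex on its feasible set for all nonnegative values of the remaining weights.

In Case B, the choice of $\theta_r$ shows that at least $n-|d|$ weights are positive. By (4.3), $d(t)<m(t)$ at each of the corresponding points. By Theorem 4.1, any $n-|d|$ of the corresponding vectors $A^{[d(t)]}(t)$ complete the constraint vectors to a basis. If exactly $n-|d|$ weights are positive, the minimum of (4.5) is zero and $u$ solves a Hermite subproblem with $n$ constraints. If more are positive, strict convexity survives the removal of any one of them.

*Step 5: elimination of the weights.* Take a positive weight $\omega(t)$ that has not been fixed, and regard the minimizer as a function $u(\omega)$ of this weight alone. The rank-one update formula gives
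$$u(\omega)=u(0)+\frac{\omega}{1+\omega\eta}\,v$$
for some $v\in\mathbb R^n$ and $\eta\ge0$. Here $\eta>0$ if $A^{[d(t)]}(t)$ is independent of the constraint vectors. (This is a one-weight form of the convex hull property of weighted least squares [1].)

If $d(t)=m(t)$, we are in Case A, and by (4.3) the minimizer lies between $u(0)$ and $u(\bar\omega(t))$. If $d(t)<m(t)$, then $\eta>0$ and it lies between $u(0)$ and $u(\infty)$. The latter point solves the problem with $d(t)$ raised by one and $\omega(t)=0$.

At both ends of the segment we fix the new weight and repeat the argument with another one. In Case B the number of positive weights remains at least $n-|d|$, and we stop when equality holds. After finitely many steps, all the problems obtained are subproblems $P_{d,E}$ with $(d,E)\in\mathcal H$. Thus $\|u\|\le K\beta$. $\square$

Under ENC, every $d\in\mathcal D$ is the indicator of a set $D$ of $n$ indices carrying a multiplier. Then (4.2) becomes $\sup_D\kappa(D)$, which has the form of [6, Cor. 3.7].

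**Example 4.5.** Let $T=[-1,1]$, and consider
$$\operatorname{Inf}\ \tfrac12\|x\|_2^2-x_1\quad\text{s.t.}\quad x_1+tx_2+t^3x_3\le\bar b(t),\quad t\in T,$$
with $\bar b(t)=t^4$ or $\bar b(t)=t^6$. In both problems $\bar x=0$, the only active index is $0$, the multiplier is unique, and (SOC) holds. Their data agree up to third order at $(\bar x,0)$.

Let $k\ge4$. In the first problem $m(0)=2$, and $A(0),A'(0)$ are independent, so $\bar x$ is strongly Lipschitz stable. In the second, $d(0)=3$ is allowed and $A''(0)=0$. By Corollary 3.4(b), $\bar x$ is not even canonically stable, although the perturbed solutions are unique and continuous.

Finally, we find how many derivatives are needed in best one-sided $L^1$ approximation.

**Corollary 4.6.** *Consider the maximization of $\int_0^1Q$ over the polynomials $Q$ of degree less than $n$ with $Q\le\bar b$ on $[0,1]$, and let $k\ge2$. The solution is canonically stable for every smooth $\bar b$ if and only if $k\ge\lfloor n/2\rfloor$.*

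*Proof.* Here $A(t)=(1,t,\dots,t^{n-1})$, so (MFCQ), Corollary 3.4(a) and the independence condition of Theorem 4.1 all hold. A multiplier is a positive quadrature rule exact in degree $n-1$. Counting interior nodes twice, it has at least $n$ nodes, since otherwise a nonzero nonnegative polynomial of degree less than $n$ would vanish at all of them. So a nonzero polynomial of degree less than $n$ that vanishes at the nodes has nonzero derivative at some interior node. This is (SOC).

The same count shows that there are at least $\lceil n/2\rceil$ distinct nodes, so $d\le\lfloor n/2\rfloor+1$ on $\mathcal D$. For $\bar b=0$ we have $m\equiv\infty$, and the Gauss rule with $\lceil n/2\rceil$ nodes shows that this bound is attained. Theorem 4.1 gives the result. $\square$

## 5 Conclusions

For smooth semi-infinite programs satisfying (MFCQ) and perturbed in $C^k$, $k\ge2$, Theorem 3.3 shows that strong Lipschitz stability can fail in only two ways. Either the second-order condition fails, or linearized subproblems with at most $n$ constraints lose uniform solvability. The active set may be infinite and its points arbitrarily degenerate.

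On unions of intervals, the principle of [6] persists in an exact form once repeated indices are allowed. The order of contact $\nu(t)$ bounds the number of repetitions of $t$, and the leading Taylor coefficient of the slack enters the modulus through $\bar\omega(t)$.

We have not obtained a point-based formula for the modulus when $\dim T\ge2$. In that case the explicit form of (UIC) is limited to the setting of Corollary 4.2, although Corollary 3.5 shows that derivatives of order at most $2n$ always determine it.
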